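# Local stabilisation for all constant input delays by one smooth controller: A criterion by first approximation and estimates for solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a single finite-dimensional, time-invariant, continuously differentiable output feedback makes an equilibrium locally asymptotically stable for all constant input delays. The delays are unknown, have no prescribed bound and may differ between channels. For $C^1$ plants with a stabilisable and detectable linear approximation, we prove that such a controller exists if and only if this approximation has no eigenvalue with positive real part. Arbitrary imaginary eigenvalues and Jordan blocks are allowed. Under this condition any prescribed subexponential decay rate can be achieved, whereas an eigenvalue on the imaginary axis rules out exponential stability for all delays. For $C^2$ plants we estimate the response and the attraction region in terms of the delays. For linear plants the controller can be chosen polynomial.

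## 1. Introduction

A homogeneous system of degree greater than one moves so slowly near its equilibrium that no constant delay destroys its local asymptotic stability (Aleksandrov & Zhabko, 2012, 2014; Efimov et al., 2016). Portilla et al. (2021) quantified this property and found that the Lyapunov–Razumikhin approach describes the decay particularly well.

It is natural to try to impose the same property by feedback, so that one controller serves for all input delays. Homogeneity was used for delay-independent design by Zimenko et al. (2019). However, a linear vector field is homogeneous of nonzero weighted degree only if it is nilpotent, so oscillatory modes are not covered. The difficulty is that a mode of frequency $\omega$ does not slow down at small amplitudes. An extra delay $\pi/\omega$ reverses the sign of a damping force, however weak that force is.

The same boundary appears in other approaches. For a scalar plant, the delay margin achievable by linear time-invariant control is finite as soon as there is a nonzero pole in the closed right half-plane (Middleton & Miller, 2007). Periodic controllers (Miller & Davison, 2005; Gaudette & Miller, 2014) and delay-adaptive predictors (Bresch-Pietri & Krstic, 2010) handle unstable plants, but they use an upper bound on the delay. So does the fixed-time design of Zhang et al. (2026) for nilpotent systems. The adaptive feedback of Wei & Lin (2019) and the time-varying feedback of Zhou & Zhang (2025) are global and need no such bound, but they concern plants whose only unstable eigenvalue is zero.

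In this contribution, we settle the local problem for finite-dimensional time-invariant $C^1$ controllers, constant delays, and $C^1$ plants with a stabilisable and detectable linear approximation. One controller serves for all delays exactly when this approximation has no eigenvalue with positive real part (Theorem 3). Hence the limitation caused by imaginary poles is due to the linearity of the controller. To our knowledge, this is new even for the harmonic oscillator. We also obtain estimates for $C^2$ plants (Theorem 4), determine the attainable decay rates (Theorem 5), and show that polynomial controllers suffice for linear plants (Theorem 6).

The controller never estimates the delay $h$. It sends two consecutive harmonics of each oscillatory mode through the input. They return multiplied by $e^{-\mathrm iq\omega h}$ and $e^{-\mathrm i(q+1)\omega h}$. The first factor times the conjugate of the second is $e^{\mathrm i\omega h}$, which is the required phase lead. With this correction, the critical dynamics behave in rotating coordinates like a homogeneous time-delay system.

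Several ingredients are borrowed. Cancelling an unknown phase by conjugation is the principle of retrodirective antennas (Pon, 1964). We use a plant model in the spirit of Smith (1957), low-gain scaling (Lin, 1999), and an implicit Lyapunov function (Korobov, 1979; Zimenko et al., 2019). The comparison argument follows the Razumikhin scheme detailed in Portilla et al. (2021).

Section 2 states the problem and recalls known facts. The controller is built in Section 3 and analysed in Section 4. Sections 5 and 6 contain examples and a discussion. The proof for polynomial controllers is in the appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\|\varphi\|_h=\max_{[-h,0]}\|\varphi\|$. The imaginary unit is $\mathrm i$. Functions of complex variables are differentiated in the real sense. In Sections 3 and 4, the constants in $O(\cdot)$ depend only on the plant and the controller, except in statements about $t\to\infty$.

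## 2. Previous results

Consider the plant
$$\dot x(t)=f\bigl(x(t),u_1(t-h_1),\dots,u_m(t-h_m)\bigr),\qquad y(t)=g(x(t)),\tag{1}$$
where $x(t)\in\mathbb R^n$, the delays $h_j\ge0$ are constant, and $h=\max_jh_j$. The functions $f,g$ are $C^1$ and vanish at the origin. Their linear parts are $Ax+Bu$ and $Cx$. **Throughout the paper, $(A,B)$ is stabilisable and $(C,A)$ is detectable.**

A *controller* is a finite-dimensional system
$$\dot\xi=F_1(\xi,y),\qquad u=F_2(\xi,y),\tag{2}$$
where $F_1,F_2$ are $C^1$ and vanish at the origin. The closed-loop variable is $X=(x,\xi)$, and its initial function $\varphi$ is continuous on $[-h,0]$. We call (2) a *delay-independent stabiliser* if the solution $X=0$ is locally asymptotically stable for every $(h_1,\dots,h_m)\in[0,\infty)^m$.

### 2.1. Homogeneous systems

The following result motivates our construction.

**Theorem 1** (Aleksandrov & Zhabko, 2014). *Let $f_0$ be $C^1$ and homogeneous of degree $\mu>1$, and let $\dot x=f_0(x,x)$ be asymptotically stable. Then, for every $h\ge0$, the zero solution of $\dot x(t)=f_0(x(t),x(t-h))$ is locally asymptotically stable.*

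More generally, give the coordinates weights $\beta_l>0$. A function has degree $\beta$ if multiplying each coordinate by $c^{\beta_l}$, $c>0$, multiplies the function by $c^\beta$. A vector field has weighted degree $\delta$ if its $l$th component has degree $\beta_l+\delta$.

**Theorem 2** (Rosier, 1992). *An asymptotically stable continuous vector field of weighted degree $\delta$ has a homogeneous, positive definite $C^1$ Lyapunov function with negative definite derivative.*

A suitable power $V$ of this function has degree one, is $C^1$ outside the origin, and satisfies $\dot V\le-cV^{1+\delta}$ for some $c>0$.

### 2.2. Restrictions imposed by the linear approximation

The next facts are standard, and we prove them in the form needed here.

**Lemma 1.** *Take any controller (2), and let all delays equal $h$.*

*(a) If $A$ has an eigenvalue with positive real part, then $X=0$ is unstable for all large $h$.*

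*(b) If $A$ has an eigenvalue on the imaginary axis, then for some $h\ge0$ the linearised closed loop has a characteristic root on that axis.*

*Proof.* The characteristic function is $\chi(s,e^{-sh})$, where $\chi(s,\lambda)$ is a polynomial, monic in $s$, and $\det(sI-A)$ divides $\chi(s,0)$.

(a) As $h\to\infty$, we have $\chi(s,e^{-sh})\to\chi(s,0)$ locally uniformly in $\operatorname{Re}s>0$. By Hurwitz's theorem, there is a root with positive real part for all large $h$. Such a root makes the equilibrium of a $C^1$ retarded system unstable (Diekmann et al., 1995, Chapter VII).

(b) Suppose that no $h$ gives a root on the axis. Then $\chi(0,1)\ne0$, and $\chi(\mathrm i\nu,\lambda)\ne0$ for $\nu>0$ and $|\lambda|=1$. The number of zeros of $\chi(\mathrm i\nu,\cdot)$ in the unit disc is therefore the same for all $\nu>0$, and it is zero for large $\nu$. By Hurwitz's theorem, $\chi(0,\cdot)$ has no zeros in the open disc either. Thus $\chi(\mathrm i\nu,0)\ne0$ for all $\nu\ge0$, a contradiction. ∎

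## 3. Construction of the controller

In this section, $A$ has no eigenvalue with positive real part and at least one on the imaginary axis.

### 3.1. Linear part

Choose coordinates $x=(x_0,x_s)$ with $A=\operatorname{diag}(A_0,A_s)$, where $A_s$ is Hurwitz and the spectrum of $A_0$ lies on the imaginary axis. Split $B$ and $C$ accordingly. Then $(A_0,B_0)$ is controllable and $(C_0,A_0)$ is observable.

By the real Jordan form, the space $E$ of vectors $x_0$ is a sum of blocks $\mathbb K_k^{n_k}$ with frequencies $\omega_k\ge0$. Here $\mathbb K_k=\mathbb R$ if $\omega_k=0$, and $\mathbb K_k=\mathbb C$ otherwise. We use the Euclidean norm of these coordinates, in which
$$A_0=S+N,\qquad (Sz)_{k,l}=\mathrm i\omega_kz_{k,l},\qquad (Nz)_{k,l}=z_{k,l+1},\qquad z_{k,n_k+1}:=0.\tag{3}$$
Put $\bar n=\max_kn_k$. For $v\in\mathbb K_k$, let $\iota_kv\in E$ have the entry $v$ in position $(k,n_k)$ and zeros elsewhere.

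Let $b_j$ be the $j$th column of $B_0$. If $b_j=0$, we set $u_j=0$ and omit this channel. Let $E_j=\operatorname{span}_{\mathbb R}\{A_0^lb_j:l\ge0\}$. Since $\sum_jE_j=E$, there are real-linear maps $\pi_j:E\to E_j$ with $\sum_j\pi_j=I$. Choose $K_j$ so that $A_0+b_jK_j$ is Hurwitz on $E_j$, and $L$ so that $A_0-LC_0$ is Hurwitz.

The controller state consists of $a_j\in E_j$, $\hat z\in E$ and real vectors $\eta_1,\dots,\eta_J$. They obey
$$\begin{aligned}
u_j&=K_ja_j+p_j, & \dot a_j&=A_0a_j+b_ju_j-w_j,\\
\eta_0&=y-C_0\hat z, & \dot{\hat z}&=A_0\hat z+L\eta_0,\qquad \dot\eta_l=-\eta_l+\eta_{l-1}\quad(1\le l\le J).
\end{aligned}\tag{4}$$
The probes $p_j\in\mathbb R$, the corrections $w_j\in E_j$ and the number $J$ are specified below.

For the analysis, introduce
$$z(t)=x_0(t)-\sum_ja_j(t-h_j),\qquad 
\sigma(t)=\Bigl((a_j(t-h_j))_j,\ x_s(t),\ \hat z(t)-z(t),\ (\eta_l(t))_{l=1}^J\Bigr).\tag{5}$$
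We always regard $\sigma$ as a real vector. Let $d=(f-Ax-Bu,\ g-Cx)$ be the nonlinear remainder of (1), evaluated at the delayed inputs, and let $d_0$ be its component in $E$.

**Lemma 2.** *For $t>h$,*
$$\dot z=A_0z+\sum_jw_j(t-h_j)+d_0,\tag{6}$$
$$\dot\sigma=\Lambda\sigma+\sum_j\bigl(G_jp_j(t-h_j)+G_j'w_j(t-h_j)\bigr)+G''d.\tag{7}$$
*The matrices do not depend on the delays, and $\Lambda$ is Hurwitz. The $\eta_l$-component of $(sI-\Lambda)^{-1}G_j$ equals $(s+1)^{-l}T_j(s)$, where $T_j$ is a nonzero rational vector function independent of $l$ and $J$.*

*Proof.* Subtracting the shifted equations for $a_j$ from the equation for $x_0$ cancels the inputs and gives (6). Next,
$$\eta_0=-C_0(\hat z-z)+C_0\sum_ja_j(t-h_j)+C_sx_s+(g(x)-Cx).$$
Hence the equation for each group in $\sigma$ involves only that group, the preceding groups, the delayed $p_j$ and $w_j$, and $d$. This gives (7). The matrix $\Lambda$ is block triangular, with diagonal blocks $A_0+b_jK_j$, $A_s$, $A_0-LC_0$ and $-I$.

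Set the delays, $w$ and $d$ to zero, and let $B_j$ be the $j$th column of $B$. The transfer function from $p_j$ to $\eta_0$ is
$$T_j(s)=\bigl(I+C_0(sI-A_0)^{-1}L\bigr)^{-1}\;C(sI-A)^{-1}B_j\;\bigl(1-K_j(sI-A_0)^{-1}b_j\bigr)^{-1}.$$
By observability, $C_0(sI-A_0)^{-1}b_j$ is nonzero, and its poles cannot be cancelled by the stable part. So the middle factor is nonzero. The outer factors are invertible rational matrices. ∎

Thus the probes reach the measurements, but they do not enter the linear part of (6).

For each pair $(j,k)$ with $\omega_k>0$, choose an integer $q_{jk}\ge2$ and define two *tones*
$$\nu_{jk}=q_{jk}\omega_k,\qquad \nu_{jk}'=(q_{jk}+1)\omega_k.$$
Choosing the integers one after another and large enough, we make all tones distinct and ensure $T_j(\mathrm i\nu_{jk})\ne0$ and $T_j(\mathrm i\nu'_{jk})\ne0$. Let $\mathcal N$ be the set of tones. Each $\nu\in\mathcal N$ determines its channel $j$, its block $k$ and its harmonic $q=\nu/\omega_k$. We write $h_\nu=h_j$ and $G_\nu=G_j$.

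The *echo* of the tone $\nu$ is a complex linear combination $r_\nu=\sum_{l=1}^JH_{\nu l}\eta_l$, which we also write as $H_\nu\sigma$. We require
$$H_\nu(\mathrm i\tilde\nu I-\Lambda)^{-1}G_{\tilde\nu}=\begin{cases}1,&\tilde\nu=\nu,\\0,&\tilde\nu\ne\nu,\end{cases}\qquad 
H_\nu(-\mathrm i\tilde\nu I-\Lambda)^{-1}G_{\tilde\nu}=0,\qquad\tilde\nu\in\mathcal N.\tag{8}$$
For $J\ge2|\mathcal N|$, this is achieved by Lagrange interpolation in the variable $1/(s+1)$. Indeed, it suffices to make the row $\sum_lH_{\nu l}(s+1)^{-l}$ a left inverse of $T_j(\mathrm i\nu)$ at $s=\mathrm i\nu$, and zero at all other points $\pm\mathrm i\tilde\nu$.

With $r=(r_\nu)_{\nu\in\mathcal N}$, the loop is closed by
$$p_j=\sum_{\nu\text{ in channel }j}2\operatorname{Re}P_\nu(\hat z),\qquad w_j=\pi_j\sum_k\iota_kW_{jk}(\hat z,r).\tag{9}$$
It remains to define $P_\nu$ and $W_{jk}$.

### 3.2. Nonlinear part

Put
$$v_k(\zeta)=-\sum_{l=1}^{n_k}\binom{n_k}{l-1}\zeta_{k,l},\qquad A_*\zeta=N\zeta+\sum_k\iota_kv_k(\zeta).$$
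The operator $A_*$ commutes with $S$, and its only eigenvalue is $-1$. Let $\langle\cdot,\cdot\rangle_*$ be the real inner product with $\|\zeta\|_*^2=\int_0^\infty\|e^{A_*t}\zeta\|^2dt$. For some $\kappa>0$,
$$\langle S\zeta,\zeta\rangle_*=0,\qquad\langle A_*\zeta,\zeta\rangle_*\le-3\kappa\|\zeta\|_*^2.\tag{10}$$
Define $(\mathcal Dz)_{k,l}=(n_k-l)z_{k,l}$, and $\Gamma_\gamma=\gamma^{\mathcal D}$ for $\gamma>0$. Then
$$\Gamma_\gamma S=S\Gamma_\gamma,\qquad\Gamma_\gamma N=\gamma N\Gamma_\gamma,\qquad\Gamma_\gamma\iota_k=\iota_k.\tag{11}$$

Fix $\theta>0$ with $\theta\|\mathcal D\|_*\le1/2$ and $\theta(\bar n+1)\le1/4$. A positive $C^1$ function $\gamma$ on $(0,\infty)$ is an *admissible gain* if
$$\gamma(0+)=0,\qquad0\le\rho\gamma'(\rho)\le\theta\gamma(\rho).\tag{12}$$
The basic example is $\gamma(\rho)=\rho^{\mu-1}$ with $1<\mu\le1+\theta$. For $\rho\le1$, condition (12) gives $\gamma(\rho)\ge\gamma(1)\rho^\theta$, and hence
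$$\gamma(\rho)^{1-\bar n}\rho=O(\rho^{3/4}).\tag{13}$$

**Remark 1.** Every function $\gamma_0$ that tends to zero as $\rho\to0+$ is majorised near zero by an admissible gain. To see this, first enlarge $\gamma_0$ near zero and extend it so that it is positive, continuous, nondecreasing and bounded. Then put
$$\gamma(\rho)=\theta\int_1^\infty\gamma_0(\rho s)s^{-\theta-1}ds.$$
We have $\gamma\ge\gamma_0$, $\gamma(0+)=0$ and $\rho\gamma'=\theta(\gamma-\gamma_0)$.

Given an admissible gain, introduce the norms $|z|_\rho=\|\Gamma_{\gamma(\rho)}z\|_*$. All of them are invariant under $e^{St}$.

**Lemma 3.** *For $z\ne0$, the equation $|z|_R=R$ has a unique positive root $R(z)$, which is $C^1$ in $z$. Put $R(0)=0$. Then $R(z)\le\rho$ if and only if $|z|_\rho\le\rho$, and $|z|_\rho\le4\rho$ implies $R(z)\le16\rho$. For $z\ne0$ and $\zeta=\Gamma_{\gamma(R)}z$, the differential of $R$ is*
$$\mathrm dR=\frac{\langle\zeta,\Gamma_{\gamma(R)}\mathrm dz\rangle_*}{\alpha R},\qquad\alpha=\alpha(z)\in[\tfrac12,\tfrac32].\tag{14}$$

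*Proof.* With $\zeta=\Gamma_{\gamma(\rho)}z$, we have
$$\left|\frac{\partial\log|z|_\rho}{\partial\log\rho}\right|=\frac{\rho\gamma'(\rho)}{\gamma(\rho)}\,\frac{|\langle\mathcal D\zeta,\zeta\rangle_*|}{\|\zeta\|_*^2}\le\frac12.\tag{15}$$
So $\log(|z|_\rho/\rho)$, as a function of $\log\rho$, has slope in $[-3/2,-1/2]$. This gives existence, uniqueness and the two comparisons. The implicit function theorem gives (14). ∎

Consider the following functions of complex $v,r,r'$ and real $\delta$, extended by zero at the origin:
$$\Phi_q(v,\delta)=\frac{v^q}{(|v|^2+\delta^2)^{(q-1)/2}},\qquad
\Psi(v,r,r',\delta)=\frac{3^{3/2}\,v^2\,r\,\overline{r'}}{(|v|^2+|r|^2+|r'|^2+\delta^2)^{3/2}}.$$
They are homogeneous of degree one and smooth outside the origin, hence globally Lipschitz. Both are $O(|v|)$. Direct substitution gives the phase conjugation identity
$$\Psi\bigl(v,\ \Phi_q(e^{-\mathrm i\vartheta}v,0),\ \Phi_{q+1}(e^{-\mathrm i\vartheta}v,0),\ 0\bigr)=e^{\mathrm i\vartheta}v,\qquad\vartheta\in\mathbb R.\tag{16}$$

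For $z\ne0$, write $R=R(z)$, $\gamma=\gamma(R)$, $v=v_k(\Gamma_\gamma z)$ and $\delta=\sqrt\gamma R$. For a block with $\omega_k>0$ and its tone $\nu=q\omega_k$, define
$$P_\nu(z)=\sqrt\gamma\,\Phi_q(v,\delta),\qquad 
W_{jk}(z,r)=\gamma\,\Psi\Bigl(v,\frac{r_{\nu_{jk}}}{\sqrt\gamma},\frac{r_{\nu'_{jk}}}{\sqrt\gamma},\delta\Bigr).\tag{17}$$
If $\omega_k=0$, put $W_{jk}=\gamma v$. At $z=0$, all these functions are zero. The controller (4), (9), (17) is now complete, and it contains no information on the delays.

In the analysis we compare $r$ with the ideal echo $r^*(z)$, whose components are
$$r^*_\nu(z)=P_\nu(e^{-Sh_\nu}z).$$

**Lemma 4.** *The functions $P_\nu$ and $W_{jk}$ are $C^1$, their derivatives vanish at $z=0$, and $P_\nu(e^{St}z)=e^{\mathrm i\nu t}P_\nu(z)$. Let $\gamma(16\rho)\le1$ and $\varepsilon=\sqrt{\gamma(\rho)}$. For $|z|_\rho,|z'|_\rho\le4\rho$ and arbitrary echo vectors $r,r'$,*
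$$\begin{aligned}
P_\nu(z)-P_\nu(z')&=O(\varepsilon|z-z'|_\rho),\\
W_{jk}(z,r)-W_{jk}(z',r')&=O\bigl(\varepsilon^2|z-z'|_\rho+\varepsilon\|r-r'\|\bigr).
\end{aligned}\tag{18}$$
*If $R(z)=\rho$, then*
$$W_{jk}(z,r^*(z))=\varepsilon^2e^{\mathrm i\omega_kh_j}v_k(\Gamma_{\varepsilon^2}z)+O(\varepsilon^3\rho).\tag{19}$$

*Proof.* The rotation property follows from $R(e^{St}z)=R(z)$ and (11). For $\omega_k>0$, relation (19) follows from (16), because $\delta=\varepsilon\rho$ and $\Phi_q,\Psi$ are Lipschitz. For $\omega_k=0$ it is exact.

Let $z\ne0$ and $\gamma=\gamma(R)\le1$. By (12) and (14), each of $\mathrm dR$, $R\,\mathrm d\gamma/\gamma$, $\mathrm dv$ and $\mathrm d\delta$ is $O(|\mathrm dz|_R)$. Hence
$$\mathrm dP_\nu=O(\sqrt\gamma\,|\mathrm dz|_R).$$
Let $\hat r$ denote the two middle arguments of $\Psi$ in (17). Then
$$\mathrm dW_{jk}=\bigl(\Psi-\tfrac12\Psi_{\hat r}\hat r\bigr)\mathrm d\gamma+\gamma\Psi_v\,\mathrm dv+\gamma\Psi_\delta\,\mathrm d\delta+O(\sqrt\gamma\,\|\mathrm dr\|).$$
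Euler's identity gives $\Psi_{\hat r}\hat r=\Psi-\Psi_vv-\Psi_\delta\delta=O(R)$, uniformly in $r$. Therefore
$$\mathrm dW_{jk}=O\bigl(\gamma|\mathrm dz|_R+\sqrt\gamma\,\|\mathrm dr\|\bigr),$$
and this also holds for $\omega_k=0$.

As $z\to0$, we have $R=O(\|z\|)$ and $\gamma\to0$. So the functions are $o(\|z\|)$ and their derivatives tend to zero, uniformly in $r$. This proves the $C^1$ assertions.

On the ball $|z|_\rho\le4\rho$ we have $R\le16\rho$, so $\gamma(R)\le16^\theta\varepsilon^2$. Since $\Gamma_{\gamma(R)}=\Gamma_{\gamma(R)/\varepsilon^2}\Gamma_{\varepsilon^2}$, it follows that $|\mathrm dz|_R=O(|\mathrm dz|_\rho)$. Integration along segments gives (18). ∎

## 4. Stability and estimates via Lyapunov–Razumikhin approach

### 4.1. General case

The next two lemmas concern the closed loop of Section 3. We first bound its solutions on an initial interval.

By Lemma 4, there is a nondecreasing function $\varpi_1$, independent of the delays and with $\varpi_1(0+)=0$, that has the following property. If $\|X\|\le\rho$ on $[t-h,t]$, then $p_j(t)$, $p_j(t-h_j)$, $w_j(t)$ and $d(t)$ have norms at most $\varpi_1(\rho)\rho$.

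**Lemma 5.** *There are $c_2,c_3>0$, independent of the delays, such that if*
$$(1+h)^{\bar n}\,\varpi_1\bigl(c_2(1+h)^{\bar n}\|\varphi\|_h\bigr)\le c_3,$$
*then the solution exists on $[0,2h]$ and satisfies $\|z\|+\|\sigma\|\le c_2(1+h)^{\bar n}\|\varphi\|_h$ there.*

*Proof.* Without the terms $p,w,d$, the closed loop is a cascade: the Hurwitz systems for $a_j$ drive the plant, which drives the Hurwitz system for $(\hat z,\eta)$. Also, $\|e^{At}\|=O((1+t)^{\bar n-1})$.

Let $\bar X(t)=\max_{[-h,t]}\|X\|$. Variation of constants along the cascade gives, with a constant $M\ge1$,
$$\bar X(t)\le M(1+h)^{\bar n}\bigl(\|\varphi\|_h+\varpi_1(\bar X(t))\bar X(t)\bigr),\qquad0\le t\le2h.$$
Let $\varphi\ne0$, $c_2\ge2M$ and $c_3<1/(2M)$. Then $\bar X$ cannot reach $2M(1+h)^{\bar n}\|\varphi\|_h$. Since $\|z\|+\|\sigma\|=O(\bar X)$, the claim holds for large enough $c_2$. ∎

Let $\varpi(\rho)$ be the supremum of $\|d\|/\|(x,u)\|$ over $0<\|(x,u)\|\le\rho$. Then $\varpi(0+)=0$. By Remark 1, an admissible gain can be chosen so that
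$$\varpi(\sqrt\rho)\le\gamma(\rho)^{\bar n+1}\quad\text{for all small }\rho.\tag{20}$$
Our comparison equation is
$$\dot\rho=-\kappa\gamma(\rho)\rho,\qquad\rho(0)=\rho_0>0.\tag{21}$$
Its solution is positive and decreases to zero.

**Lemma 6.** *Let $\gamma$ be admissible and satisfy (20). There are $\varepsilon_0,c_1>0$, independent of the delays, with the following property. Suppose that $(1+h)\sqrt{\gamma(\rho_0)}\le\varepsilon_0$, and that a solution satisfies $\|z\|+\|\sigma\|\le\gamma(\rho_0)\rho_0$ on $[0,2h]$. Then it exists for all $t\ge0$, and*
$$\|X(t)\|\le c_1\,\gamma(\rho(t))^{1-\bar n}\rho(t).\tag{22}$$

*Proof.* Write $\rho=\rho(t)$ and $\varepsilon=\sqrt{\gamma(\rho(t))}$. Decreasing $\varepsilon_0$ makes both as small as needed and gives $h\varepsilon\le1$. It also gives $\rho\le\rho(s)\le2\rho$ for nonnegative $s\in[t-2h,t]$. For such $s$, we have $\varepsilon^2\le\gamma(\rho(s))\le2\varepsilon^2$ by (12), and the norms $|\cdot|_{\rho(s)}$ and $|\cdot|_\rho$ differ by a factor at most $\sqrt2$ by (15).

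Subtract from $\sigma$ its steady response to the probes:
$$\tilde\sigma=\sigma-\sum_{\nu\in\mathcal N}2\operatorname{Re}\bigl[(\mathrm i\nu I-\Lambda)^{-1}G_\nu r_\nu^*(z)\bigr].$$
By (8),
$$r_\nu=r_\nu^*(z)+H_\nu\tilde\sigma.\tag{23}$$
Choose an inner product with $\langle\Lambda\sigma,\sigma\rangle_\Lambda\le-\lambda_0\|\sigma\|_\Lambda^2$, where $\lambda_0>0$. We claim that, as long as the solution exists,
$$R(z(t))<\rho,\qquad\|\tilde\sigma(t)\|_\Lambda<\varepsilon^{3/2}\rho.\tag{24}$$

On $[0,2h]$, both $|z|_\rho$ and $\|\tilde\sigma\|_\Lambda$ are $O(\varepsilon^2\rho)$, so (24) holds there. Suppose that it first fails at a time $t>2h$. In the following three steps, $\rho$ and $\varepsilon$ refer to this time.

*Step 1: the recent past is almost a rotation.* On $[t-2h,t]$ we have $|z|_\rho\le3\rho$. By (18), $r^*(z)=O(\varepsilon\rho)$, and therefore $\sigma=O(\varepsilon\rho)$. In particular, $|\hat z-z|_\rho=O(\varepsilon\rho)$ and $|\hat z|_\rho\le4\rho$. Since $P_\nu(0)=W_{jk}(0,r)=0$, estimate (18) gives
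$$p_j=O(\varepsilon\rho),\qquad w_j=O(\varepsilon^2\rho)\qquad\text{on }[t-2h,t].$$

On $[t-h,t]$, the plant state and the delayed inputs are thus $O(\varepsilon^{2-2\bar n}\rho)$. By (13), their joint norm is at most $\sqrt\rho$. Condition (20) now gives $d=O(\varepsilon^4\rho)$ on this interval.

From (6) and (11), we get $|\dot z-Sz|_\rho=O(\varepsilon^2\rho)$ on $[t-h,t]$. Integrating and using $h\varepsilon\le1$, we obtain
$$|z(t-\tau)-e^{-S\tau}z(t)|_\rho+|\hat z(t-\tau)-e^{-S\tau}z(t)|_\rho=O(\varepsilon\rho),\qquad0\le\tau\le h.\tag{25}$$

*Step 2: the second inequality in (24) cannot fail.* Lemma 4 and Step 1 give
$$P_\nu(\hat z(t-h_\nu))=r^*_\nu(z(t))+O(\varepsilon^2\rho),\qquad\frac{\mathrm d}{\mathrm dt}r_\nu^*(z(t))=\mathrm i\nu r_\nu^*(z(t))+O(\varepsilon^3\rho).$$
Substitute these into (7) and use $\mathrm i\nu(\mathrm i\nu I-\Lambda)^{-1}=I+\Lambda(\mathrm i\nu I-\Lambda)^{-1}$. The result is
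$$\dot{\tilde\sigma}(t)=\Lambda\tilde\sigma(t)+O(\varepsilon^2\rho).$$
The time derivative of $\varepsilon^{3/2}\rho$ is $O(\varepsilon^{7/2}\rho)$. So, if $\|\tilde\sigma(t)\|_\Lambda=\varepsilon^{3/2}\rho$, then
$$\frac{\mathrm d}{\mathrm dt}\bigl(\|\tilde\sigma\|_\Lambda-\varepsilon^{3/2}\rho\bigr)\le-\lambda_0\varepsilon^{3/2}\rho+O(\varepsilon^2\rho)<0.$$
This is impossible at a first contact.

*Step 3: the first inequality cannot fail.* Suppose that $R(z(t))=\rho$. Put $\zeta=\Gamma_{\varepsilon^2}z(t)$ and $z^j=e^{-Sh_j}z(t)$, so that $R(z^j)=\rho$. By (23), (18) and (25),
$$r(t-h_j)=r^*(z^j)+O(\varepsilon^{3/2}\rho).$$
Applying (18) and then (19), we find
$$W_{jk}\bigl(\hat z(t-h_j),r(t-h_j)\bigr)=W_{jk}(z^j,r^*(z^j))+O(\varepsilon^{5/2}\rho)=\varepsilon^2v_k(\zeta)+O(\varepsilon^{5/2}\rho).$$
The delay has disappeared from the leading term. Since $\sum_j\pi_j=I$, equations (6), (9) and (11) give
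$$\Gamma_{\varepsilon^2}\dot z(t)=S\zeta+\varepsilon^2A_*\zeta+O(\varepsilon^{5/2}\rho).$$
By (10) and (14),
$$\frac{\mathrm d}{\mathrm dt}R(z(t))\le-2\kappa\varepsilon^2\rho+O(\varepsilon^{5/2}\rho)<-\kappa\varepsilon^2\rho=\dot\rho.$$
This is again impossible, and (24) is proved.

It follows that $z=O(\varepsilon^{2-2\bar n}\rho)$ and $\sigma=O(\varepsilon\rho)$ on the whole interval of existence. These estimates bound $x$, $\hat z$, $\eta$, $p_j$ and $w_j$. Each $a_j$ solves a Hurwitz linear system with bounded forcing, so the solution exists for all $t\ge0$. Finally, $a_j(t)$ is a component of $\sigma(t+h_j)$, and (22) follows. ∎

We can now prove the main result.

**Theorem 3.** *Let the plant (1) be $C^1$, with a stabilisable and detectable linear approximation. It has a delay-independent stabiliser if and only if $A$ has no eigenvalue with positive real part.*

*Proof.* Necessity is Lemma 1(a). If $A$ is Hurwitz, take $u=0$. Otherwise use the controller of Section 3, with an admissible gain satisfying (20). It is $C^1$ by Lemma 4.

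Fix the delays. For $\varphi\ne0$, define $\rho_0$ by
$$\gamma(\rho_0)\rho_0=c_2(1+h)^{\bar n}\|\varphi\|_h.\tag{26}$$
Then $\rho_0\to0$ as $\|\varphi\|_h\to0$, so Lemmas 5 and 6 apply to all small $\varphi$. By (22) and (13), $\|X(t)\|=O(\rho(t)^{3/4})$. Since $\rho(t)$ decreases from $\rho_0$ to zero, this proves both stability and attractivity. ∎

For a power gain, (21) is the comparison equation of a homogeneous system of degree $\mu$.

**Theorem 4.** *Let $A$ have no eigenvalue with positive real part and at least one on the imaginary axis, and let $1<\mu\le1+\theta$. The controller with $\gamma(\rho)=\rho^{\mu-1}$ is a delay-independent stabiliser for every $C^2$ plant with linear approximation $(A,B,C)$. For each such plant there are $c_0,c_1,c_2>0$, independent of the delays, such that*
$$\|\varphi\|_h<\Delta:=c_0(1+h)^{-\bar n(3\mu-1)/(\mu-1)}$$
*implies, for all $t\ge0$,*
$$\|X(t)\|\le c_1\left[\frac{\rho_0}{\bigl(1+\kappa(\mu-1)\rho_0^{\mu-1}t\bigr)^{1/(\mu-1)}}\right]^{1-(\bar n-1)(\mu-1)},\qquad\rho_0=\bigl(c_2(1+h)^{\bar n}\|\varphi\|_h\bigr)^{1/\mu}.$$

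*Proof.* Near zero we have $\varpi(\rho)=O(\rho)$. Since $(\mu-1)(\bar n+1)\le1/4$, condition (20) holds. By (17), we may take $\varpi_1(\rho)=O(\rho^{(\mu-1)/2})$ near zero.

With $\rho_0$ from (26), the hypotheses of Lemmas 5 and 6 therefore hold once $(1+h)^{\bar n}\rho_0^{(\mu-1)/2}$ is below a fixed constant. For small $c_0$, this follows from $\|\varphi\|_h<\Delta$. It remains to insert the solution of $\dot\rho=-\kappa\rho^\mu$ into (22). ∎

Gains that vanish more slowly give faster decay, up to a sharp limit.

**Theorem 5.** *Let the plant be $C^1$, and let $A$ have no eigenvalue with positive real part and at least one on the imaginary axis.*

*(a) For every function $\psi(t)=o(t)$ there is a delay-independent stabiliser such that, for each choice of delays, all solutions with sufficiently small $\|\varphi\|_h$ satisfy $\|X(t)\|=O(e^{-\psi(t)})$ as $t\to\infty$.*

*(b) No controller (2) makes $X=0$ locally exponentially stable for all delays, even with delay-dependent constants.*

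*Proof.* (a) Enlarging $\psi$ if necessary, assume that $\sqrt t\le\psi(t)\le t$ for $t\ge t_1$. The function
$$\gamma_0(\rho)=\sup\bigl\{\sqrt{\psi(t)/t}\ :\ t\ge t_1,\ e^{-2\psi(t)}\le\rho\bigr\}$$
tends to zero with $\rho$. By Remark 1, choose an admissible gain that satisfies (20) and majorises $\gamma_0$ near zero.

Suppose that $\rho(t)>e^{-2\psi(t)}$ for a large $t$. Then $\gamma(\rho(s))\ge\sqrt{\psi(t)/t}$ on $[0,t]$, so
$$\rho(t)\le\rho_0e^{-\kappa\sqrt{t\psi(t)}}<e^{-2\psi(t)},$$
a contradiction. Hence $\rho(t)\le e^{-2\psi(t)}$ for large $t$, and the bound $\|X\|=O(\rho^{3/4})$ proves the claim.

(b) An estimate $\|X(t)\|\le Me^{-\lambda t}\|\varphi\|_h$ with $\lambda>0$, valid for small $\varphi$, passes to the linearised system by differentiation with respect to $\varphi$. For the delay given by Lemma 1(b), this is impossible. ∎

### 4.2. Linear case

For a linear plant, the same filters can be combined with polynomial nonlinearities.

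**Theorem 6.** *Let the plant (1) be linear, stabilisable and detectable. It has a delay-independent stabiliser with polynomial $F_1,F_2$ if and only if $A$ has no eigenvalue with positive real part. In that case, the controller can be chosen so that small solutions are $O(t^{-1/D})$ as $t\to\infty$, with an integer $D$ independent of the delays.*

The proof is in the appendix.

**Remark 2.** By Lemma 1, a linear plant has a *linear* delay-independent stabiliser only if $A$ is Hurwitz.

## 5. Illustrative examples

### 5.1. Example 1

Consider the oscillator $\ddot y(t)+y(t)=u(t-h)$ with measured position $y$. For $x_0=\dot y+\mathrm iy$, we have $\dot x_0=\mathrm ix_0+u(t-h)$. The construction in the appendix, with tones $2$ and $3$ and with $D=6$, gives
$$\begin{aligned}
u&=2\operatorname{Re}(\check z^2+\check z^3-a), & \dot a&=\mathrm ia+u+r_2\,\overline{r_3}\,\check z^2,\\
\eta_0&=y-\operatorname{Im}\hat z, & \dot{\hat z}&=\mathrm i\hat z+2\mathrm i\eta_0.
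\end{aligned}$$
Here $T(s)=(s^2+1)/(s+1)^4$. The signals $r_2$, $r_3$ and $\hat z-\check z$ are obtained from $\eta_0$ through the respective filters
$$\frac{\mathrm i(1+2\mathrm i)^8}{60}\,\frac{(s+2\mathrm i)(s^2+9)}{(s+1)^4},\qquad
\frac{(1+3\mathrm i)^8}{240\,\mathrm i}\,\frac{(s+3\mathrm i)(s^2+4)}{(s+1)^4},$$
$$\frac{2\mathrm i}{s-\mathrm i}\left(1+\frac{(s^2+4)(s^2+9)}{6(s+1)^4}\right).$$
The singularity at $s=\mathrm i$ is removable, so all three signals are linear combinations of $\eta_1,\dots,\eta_4$. This controller has eight real states and polynomial degree four. It stabilises the oscillator locally for every $h\ge0$, with decay $O(t^{-1/6})$.

To see the mechanism, discard the filtering errors that are estimated in the proof. Equation (6) becomes
$$\dot z(t)=\mathrm iz(t)-z^2(t-h)\,z^2(t-2h)\,\bar z^{\,3}(t-2h).$$
Under the substitution $z=e^{\mathrm it}\zeta$, the delay phases add up to $-2h-4h+6h=0$, and we get
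$$\dot\zeta(t)=-\zeta^2(t-h)\,\zeta^2(t-2h)\,\bar\zeta^{\,3}(t-2h).$$
This is a homogeneous time-delay system of degree seven. Its delay-free counterpart $\dot\zeta=-|\zeta|^6\zeta$ is asymptotically stable.

### 5.2. Example 2

Consider a crane whose trolley acceleration is commanded with a delay:
$$\ddot y_1=u(t-h),\qquad\ddot y_2=-\sin y_2-u(t-h)\cos y_2.$$
The position $y_1$ and the angle $y_2$ are measured. The linear approximation is controllable and observable. It has the eigenvalues $\pm\mathrm i$ and a Jordan block of size two at zero, so $\bar n=2$.

On the latter block, $\|\zeta\|_*^2=\frac32\zeta_1^2+\zeta_1\zeta_2+\frac12\zeta_2^2$. Hence $\|\mathcal D\|_*=\sqrt{3/2}$, and we may take $\theta=1/12$. With $\mu=13/12$, Theorem 4 gives one controller such that, for every $h$, solutions with $\|\varphi\|_h<c_0(1+h)^{-54}$ decay as $O(t^{-11})$.

## 6. Discussion

The proof combines two effects. The gain vanishes at the equilibrium, so the scaled amplitudes change little during one delay. This is the effect behind Theorem 1. The phases do change, and identity (16) removes that change. The scope of the results is as follows.

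- **The delays must be constant.** Let a linear plant have an eigenvalue $\mathrm i\omega$ with $\omega>0$, and give all channels the bounded delay $t\bmod(2\pi/\omega)$. The applied input is then constant on each period. The corresponding modal coordinate returns to its initial value after every period, whatever the controller.
- **The results are local.** For a linear plant, replacing $F_i(\xi,y)$ by $c^{-1}F_i(c\xi,cy)$ multiplies the radius $\Delta$ of Theorem 4 by $1/c$. Thus any bounded set of initial functions can be attracted for all delays up to a given bound, while local stability is kept for all other delays.
- **The linear approximation must be known exactly.** Some sensitivity of this kind is unavoidable. By Theorem 3, an arbitrarily small shift of a critical eigenvalue to the right leaves no delay-independent stabiliser at all. In contrast, the controller of Theorem 4 uses no knowledge of the nonlinear terms.
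- **The estimates are not optimised.** The exponent in $\Delta$ is large, as Example 2 shows, and the constants may be poor.

## 7. Conclusion

For $C^1$ plants with a stabilisable and detectable linear approximation, one finite-dimensional time-invariant $C^1$ controller gives local asymptotic stability for all constant input delays exactly when no eigenvalue has positive real part. Imaginary eigenvalues prevent exponential stability for all delays, but they allow every subexponential rate. We leave open whether static feedback can achieve the same, and whether a controller of the form (2) can give global stability for all delays.

## APPENDIX

We need a polynomial homogeneous feedback for a real or complex chain of integrators. We take it from a variant of the higher-order Abel equations (see Cariñena et al., 2009).

**Lemma 7.** *Let $n\ge1$, and let $\delta\ge2n$ be even. For a real or complex function $\phi(t)$, the equation*
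$$\Bigl(\frac{\mathrm d}{\mathrm dt}+|\phi|^\delta\Bigr)^n\phi=0$$
*has the form $\phi^{(n)}=U(\phi,\dots,\phi^{(n-1)})$. Here $U(z)$ is a polynomial in $z,\bar z$ that is divisible by $|z_1|^{\delta-2n+2}$ and has degree $1+n\delta$ for the weights $1+(l-1)\delta$. In the complex case, $U(e^{\mathrm i\vartheta}z)=e^{\mathrm i\vartheta}U(z)$. The zero solution is globally asymptotically stable.*

*Proof.* Every term of the expansion except $\phi^{(n)}$ contains a derivative of $(\phi\bar\phi)^{\delta/2}$ of order between $0$ and $n-1$. This gives the divisibility. The symmetries $\phi(t)\mapsto c\phi(c^\delta t)$ and $\phi\mapsto e^{\mathrm i\vartheta}\phi$ give the homogeneity and the rotation property.

The variables $\phi_l=(\mathrm d/\mathrm dt+|\phi|^\delta)^{l-1}\phi$, $1\le l\le n$, are obtained from $(\phi,\dots,\phi^{(n-1)})$ by an invertible triangular polynomial change that fixes the origin. Put $I(t)=\int_0^t|\phi|^\delta$ and $Q=e^I\phi$. Then
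$$Q^{(n)}=0,\qquad\phi_l=e^{-I}Q^{(l-1)},\qquad e^{\delta I}=1+\delta\int_0^t|Q|^\delta.$$
Equivalence of norms on polynomials of degree below $n$, rescaled to $[0,t]$, gives
$$|Q^{(l-1)}(t)|\le Mt^{1-l-1/\delta}\Bigl(\int_0^t|Q|^\delta\Bigr)^{1/\delta}.$$
Also, $Q^{(l-1)}(0)=\phi_l(0)$. Therefore, with $M$ independent of the solution,
$$|\phi_l(t)|\le M\min\Bigl\{(1+t)^{n-1}\max_{l'}|\phi_{l'}(0)|,\ t^{1-l-1/\delta}\Bigr\},\qquad t>0.$$
This proves global existence, stability and attractivity. ∎

**Proof of Theorem 6.** Necessity and the Hurwitz case are as in Theorem 3. In the remaining case we use Section 3.1, where now $d=0$.

*The nonlinearities.* Let $\bar q$ be the largest harmonic, with $\bar q=1$ if there are no tones. Choose $D$ so that every $\delta_k=D/n_k$ is an even integer and $\delta_k\ge2(\bar q+n_k-1)$. Give $z_{k,l}$ the weight $\beta_{kl}=1+(l-1)\delta_k$, so that $\beta_{kl}\le D-1$. Give the echo of a tone $q\omega_k$ the weight $q$.

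Let $U_k$ be the polynomial of Lemma 7 for $n_k$ and $\delta_k$, and write $z_k$ for the $k$th block of $z$. Replace (17) by
$$P_\nu(z)=z_{k,1}^{\,q},\qquad W_{jk}(z,r)=r_{\nu_{jk}}\,\overline{r_{\nu'_{jk}}}\;z_{k,1}\,\frac{U_k(z_k)}{|z_{k,1}|^{2q_{jk}+2}},$$
and put $W_{jk}=U_k(z_k)$ if $\omega_k=0$. Since $q_{jk}+1\le\bar q$, each $W_{jk}$ is a polynomial. It has weighted degree $1+D$. With $r_\nu^*(z)=P_\nu(e^{-Sh_\nu}z)$ as before,
$$W_{jk}(z,r^*(z))=e^{\mathrm i\omega_kh_j}U_k(z_k).\tag{27}$$

Apply Theorem 2 to the chains of Lemma 7. We obtain positive definite functions $V_k(z_k)$ of degree one and a constant $\kappa_1>0$ such that $\dot V_k\le-2\kappa_1V_k^{1+\delta_k}$ along these chains. In the complex case we first average the Lyapunov function over the rotations, so that $V_k$ is rotation invariant.

*Removing the probes from the estimate.* The probes may now be larger than some coordinates of $z$. We therefore evaluate (9) at a corrected estimate
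$$\check z=\hat z-\sum_{l=1}^JY_l\eta_l$$
instead of $\hat z$, with real-linear maps $Y_l$. Write $\check z-z=\Xi\sigma$, and put $n_*=\bar q(\bar n-1)+1$ and $J=2n_*|\mathcal N|$.

We choose $Y_l$ so that $\Xi(sI-\Lambda)^{-1}G_\nu$ has a zero of order at least $n_*$ at $s=\mathrm i\nu$, for every tone $\nu$. This function equals $Z_j(s)-Y(s)T_j(s)$, where $Y(s)=\sum_lY_l(s+1)^{-l}$ and $Z_j$ is the $(\hat z-z)$-component of $(sI-\Lambda)^{-1}G_j$. Since $T_j(\mathrm i\nu)\ne0$, the equation $YT_j=Z_j$ has a holomorphic solution near $\mathrm i\nu$. Hermite interpolation of its first $n_*$ Taylor coefficients, together with the conjugate data at $-\mathrm i\nu$, gives real $Y_l$.

The steady response to the probes is now described as in moment matching (Astolfi, 2010). Let $\partial$ denote differentiation along $\dot z=Nz$. Then $\partial^{n_*}P_\nu=0$. Define
$$\Sigma_\nu(z)=\sum_{l=0}^{n_*-1}(-1)^l(\mathrm i\nu I-\Lambda)^{-l-1}G_\nu\,\partial^lP_\nu(z).$$
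Along $\dot z=A_0z$, the derivative of $\partial^lP_\nu$ is $\mathrm i\nu\,\partial^lP_\nu+\partial^{l+1}P_\nu$. Hence, by telescoping,
$$\frac{\partial\Sigma_\nu}{\partial z}A_0z=\Lambda\Sigma_\nu+G_\nu P_\nu.\tag{28}$$
The coefficients in $\Sigma_\nu$ are the Taylor coefficients of $(sI-\Lambda)^{-1}G_\nu$ at $\mathrm i\nu$, so $\Xi\Sigma_\nu=0$. For $t\ge h$, put
$$\tilde\sigma(t)=\sigma(t)-\sum_\nu2\operatorname{Re}\Sigma_\nu(z(t-h_\nu)).$$
Then $\check z-z=\Xi\tilde\sigma$.

*The Razumikhin argument.* Fix the delays. The constants below may depend on them. Let $\dot\rho=-\kappa_1\rho^{1+D}$, with $\rho(0)=\rho_0$ small. We claim that, for sufficiently small $\varphi$,
$$V_k(z_k(t))<\rho(t)\quad(t\ge0,\ \text{all }k),\qquad\|\tilde\sigma(t)\|_\Lambda<\rho(t)^D\quad(t\ge h).\tag{29}$$
By continuous dependence, we can ensure (29) up to time $4h$. Suppose that it first fails at $t>4h$, and write $\rho=\rho(t)$. On $[t-4h,t]$ we have $\rho(s)\le2\rho$, and so $z_{k,l}=O(\rho^{\beta_{kl}})$.

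The terms of $\Sigma_\nu$ with $l\ge1$ have weighted degree at least $\bar q+1$, and $D\ge\bar q+1$. By (8), for $s\in[t-3h,t]$,
$$\check z(s)=z(s)+O(\rho^D),\qquad r_\nu(s)=P_\nu(z(s-h_\nu))+O(\rho^{\bar q+1}).\tag{30}$$
Thus $w_j=O(\rho^{D+1})$ on this interval. Equation (6) then gives $\dot z_{k,l}-\mathrm i\omega_kz_{k,l}=O(\rho^{\beta_{kl}+1})$ on $[t-2h,t]$. Consequently,
$$z_{k,l}(t-\tau)=e^{-\mathrm i\omega_k\tau}z_{k,l}(t)+O(\rho^{\beta_{kl}+1}),\qquad0\le\tau\le2h.\tag{31}$$

Put $z^j=e^{-Sh_j}z(t)$. By (30) and (31), each component of $(\check z,r)(t-h_j)$ of weight $\beta$ differs from the corresponding component of $(z^j,r^*(z^j))$ by $O(\rho^{\beta+1})$. Homogeneity of $W_{jk}$, identity (27) and $\sum_j\pi_j=I$ yield
$$\dot z(t)=A_0z(t)+\sum_k\iota_kU_k(z_k(t))+O(\rho^{D+2}).$$

Suppose that $V_k(z_k(t))=\rho$. Then $\partial V_k/\partial z_{k,l}=O(\rho^{1-\beta_{kl}})=O(\rho^{\delta_k-D})$. The rotation $S$ does not change $V_k$, so
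$$\dot V_k\le-2\kappa_1\rho^{1+\delta_k}+O(\rho^{2+\delta_k})<-\kappa_1\rho^{1+D}=\dot\rho.$$
This is impossible at a first contact.

Since every harmonic is at least two, (30) gives $P_\nu(\check z)-P_\nu(z)=O(\rho^{D+1})$. Equations (6), (7) and (28) therefore imply
$$\dot{\tilde\sigma}(t)=\Lambda\tilde\sigma(t)+O(\rho^{D+1}).$$
If $\|\tilde\sigma(t)\|_\Lambda=\rho^D$, then the derivative of $\|\tilde\sigma\|_\Lambda-\rho^D$ is at most $-\lambda_0\rho^D+O(\rho^{D+1})<0$. This is also impossible, and (29) is proved.

As at the end of Lemma 6, the solution exists for all $t\ge0$, and $X(t)=O(\rho(t))$ for $t\ge h$. On $[0,h]$ it is small by continuous dependence. Since $\rho_0$ can be arbitrarily small and $\rho(t)=O(t^{-1/D})$, the zero solution is locally asymptotically stable with the stated decay. ∎
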